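\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\kdiv}{k_{\mathrm{div}}}
\newcommand{\kinv}{k_{\mathrm{inv}}}

\title{\bf A short proof of the exact-arithmetic iteration bound\\ for encrypted system identification via step doubling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A server that solves a least squares problem on encrypted data cannot test for convergence, so it has to fix the number of iterations in advance. Adamek, Binfet, Schl\"uter, and Schulze Darup showed how many Newton-Schulz iterations suffice for a prescribed accuracy. Their theorem assumes exact arithmetic, a contractive initialization, and a data matrix that is not too small relative to the largest sample.

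This paper gives a simpler, self-contained proof under the same assumptions. It rests on the classical fact that each iteration doubles a number of gradient steps, and on a one-line estimate of the optimizer. No pseudoinverse, eigenvalue, or singular value is needed. The argument also lowers the underlying error bound by a factor of $\sqrt{r}$ for problems with $r$ right-hand sides.
\end{abstract}

\section{Introduction}

Homomorphic encryption lets a client outsource the identification of a dynamical system without disclosing its measurements. The server, in turn, is restricted to additions and multiplications and never sees an intermediate result. The service proposed in~\cite{Adamek2024} therefore solves the relevant least squares problem with a predetermined number of Newton-Schulz iterations. Its reliability is expressed by~\cite[Thm.~3]{Adamek2024}, which links this number to the accuracy requested by the client. We show that this theorem follows from a few lines of computation with vectors.

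\textbf{Related works and our contributions.\quad}
The iteration originates with Schulz~\cite{Schulz1933} and was carried over to generalized inverses in~\cite{BenIsrael1965}. For rectangular matrices, it is commonly analyzed through a singular value decomposition (see~\cite{Pan1991} or, recently,~\cite[Thm.~4.1]{AhmadiAsl2026}). The proof in~\cite{Adamek2024}, which is the only one known to us for the theorem at hand, is spectral as well. It estimates the distance of the iterates from the pseudoinverse by means of the smallest singular value and then transfers this estimate to the model parameters.

Another line of work relates the iteration to first-order methods. Successive matrix squaring~\cite{Chen1994,Liu2012} performs $2^k$ steps of a linear iteration with $k$ squarings, and~\cite[Sect.~4]{Stotsky2022} reviews Richardson updates built from Newton-Schulz iterates. For least squares, the underlying linear iteration is the gradient or Landweber method~\cite{Landweber1951}, which is run on encrypted data in~\cite{Esperanca2017}. The doubling identity used below belongs to this circle of ideas and is not new.

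Our contribution is a proof of~\cite[Thm.~3]{Adamek2024} that does not analyze a matrix inversion at all. Doubling bounds the error relative to the optimizer, and the optimizer is bounded by inserting it into the assumption on the initialization. Apart from the normal equations, we only use the Cauchy-Schwarz inequality and Pythagoras' theorem. As in~\cite{Adamek2024}, all statements refer to exact arithmetic, i.e., errors caused by the cryptosystem are not modeled.

\textbf{Outline.\quad}
Section~\ref{sec:preliminaries} describes the problem and the algorithm. Section~\ref{sec:main} contains the theorem, its proof, and a comparison with the original argument. Two by-products follow in Section~\ref{sec:implications}.

\section{Preliminaries}
\label{sec:preliminaries}

We write $\|\cdot\|_2$ for the Euclidean norm and the matrix norm it induces, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute value of an entry.

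\subsection{Basics on least squares identification}
\label{subsec:leastSquares}

The identification tasks in~\cite{Adamek2024} amount to minimizing $\|MZ-V\|_F^2$ over $Z$, where $M\in\R^{l\times\nu}$ and $V\in\R^{l\times r}$ are filled with I/O samples of magnitude at most $\beta$. The arrangement of the samples plays no role here. Hence, we admit all matrices $M$ and $V$ with entries in $[-\beta,\beta]$, subject to the following standing assumption.

\begin{assum}
\label{assum:rank}
The columns of $M$ are linearly independent.
\end{assum}

Then $\mu:=\|M\|_F^2$ is positive, and the optimizer $Z^\ast$ is the unique solution of the normal equations
\begin{equation}
\label{eq:normal}
M^\top (V-MZ^\ast)=0.
\end{equation}

\subsection{Basics on the division-free algorithm}
\label{subsec:algorithm}

The server in~\cite{Adamek2024} fixes some $p\in(0,1)$ and first approximates $1/\mu$ by $\kdiv\geq 1$ steps of
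\begin{equation}
\label{eq:division}
w_{k+1}:=(2-w_k\mu)w_k.
\end{equation}
It starts from $w_0:=\tau/(l\nu\beta^2)$ with $\tau\in(0,2)$, although our proof does not depend on this choice. Next, it sets
\begin{equation*}
\alpha:=(1+p)w_{\kdiv} \qquad\text{and}\qquad W_0:=\alpha M^\top
\end{equation*}
and performs $\kinv$ Newton-Schulz steps
\begin{equation}
\label{eq:schulz}
W_{k+1}:=(2I-W_kM)W_k.
\end{equation}
The client receives $\hat{Z}:=W_{\kinv}V$ and requires
\begin{equation}
\label{eq:accuracy}
\|Z^\ast-\hat{Z}\|_{\max}\leq\epsilon.
\end{equation}
In exact arithmetic, encryption does not alter any of these quantities, so we omit it from the notation.

\section{Reliable identification via step doubling}
\label{sec:main}

\subsection{A sufficient number of iterations}

The guarantee in~\cite{Adamek2024} relies on two further assumptions, which we adopt without change.

\begin{assum}
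\label{assum:p}
The matrix $E_0:=I-\alpha M^\top M$ satisfies $\|E_0\|_2\leq p$.
\end{assum}

\begin{assum}
\label{assum:q}
A number $q>0$ with $\mu\geq q\beta^2$ is given.
\end{assum}

The idea is to regard $W_k$ as a rule for correcting a guess by means of its residual. Correcting once with $W_{k+1}$ is then the same as correcting twice with $W_k$, and correcting with $W_0$ is a gradient step. This leads to the following theorem, whose second statement is~\cite[Thm.~3]{Adamek2024}.

\begin{thm}
\label{thm:main}
Consider the algorithm in Section~\ref{subsec:algorithm} in exact arithmetic, and let Assumptions~\ref{assum:rank}--\ref{assum:q} hold. Then,
\begin{equation}
\label{eq:errorBound}
\|Z^\ast-W_kV\|_{\max}\leq p^{2^k}\sqrt{\frac{1+p}{1-p}\,\frac{l}{q}}
\end{equation}
for every integer $k\geq 0$. In particular, if $0<\epsilon<p\sqrt{\frac{1+p}{1-p}\frac{lr}{q}}$, then every $\kinv\in\N$ with
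\begin{equation}
\label{eq:kinv}
\kinv\geq\log_2\left(\frac{\log_2\left(\epsilon\sqrt{\frac{1-p}{1+p}\frac{q}{lr}}\right)}{\log_2(p)}\right)
\end{equation}
achieves the accuracy~\eqref{eq:accuracy}.
\end{thm}

\begin{proof}
Let $v$ and $z$ be corresponding columns of $V$ and $Z^\ast$, and define $T_k(x):=x+W_k(v-Mx)$. With the residual $d:=v-Mx$, we obtain from~\eqref{eq:schulz} that
\begin{equation*}
T_k(T_k(x))=x+W_kd+W_k(d-MW_kd)=T_{k+1}(x).
\end{equation*}
Hence, $W_kv=T_k(0)$ results from $2^k$ applications of $T_0$ to the origin. Since $z-T_0(x)=E_0(z-x)$ by~\eqref{eq:normal}, this gives
\begin{equation}
\label{eq:doubling}
z-W_kv=E_0^{2^k}z.
\end{equation}

To bound $z$, note that $\|Mz\|_2^2\leq\|v\|_2^2\leq l\beta^2$, because $Mz$ is orthogonal to $v-Mz$ by~\eqref{eq:normal}. Moreover, $\alpha\leq(1+p)/\mu$, because~\eqref{eq:division} yields $w_{k+1}\mu=1-(1-w_k\mu)^2\leq 1$. Using Assumption~\ref{assum:p} (with Cauchy-Schwarz) on the left and Assumption~\ref{assum:q} on the right, we thus find
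\begin{equation}
\label{eq:size}
(1-p)\|z\|_2^2\leq z^\top(I-E_0)z=\alpha\|Mz\|_2^2\leq(1+p)\frac{l}{q}.
\end{equation}
By~\eqref{eq:doubling}, no entry of $z-W_kv$ exceeds $p^{2^k}\|z\|_2$ in absolute value, so~\eqref{eq:size} proves~\eqref{eq:errorBound}.

Finally, let $c:=\sqrt{\frac{1+p}{1-p}\frac{lr}{q}}$. For $0<\epsilon<pc$, condition~\eqref{eq:kinv} is well-defined and, due to $\log_2(p)<0$, equivalent to $p^{2^{\kinv}}c\leq\epsilon$. Since $r\geq 1$, \eqref{eq:errorBound} then implies~\eqref{eq:accuracy}.
\end{proof}

\subsection{Comparison with the original argument}

The proof in~\cite{Adamek2024} draws on preparations made throughout its Section~III. With $M^\dagger$ denoting the pseudoinverse and $E_k:=I-W_kM$, it combines
\begin{enumerate}
\item the recursion $E_{k+1}=E_k^2$,
\item the factorization $M^\dagger-W_k=E_kM^\dagger$, which is stated there without proof,
\item a formula for $\|E_0\|_2$ in terms of the extreme eigenvalues of $M^\top M$, and the resulting lower bound on $\lambda_{\min}(M^\top M)$ from the proof of~\cite[Lem.~2]{Adamek2024},
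\item the identity $\|M^\dagger\|_2=1/\sqrt{\lambda_{\min}(M^\top M)}$, and
\item comparisons between the matrix norms $\|\cdot\|_{\max}$, $\|\cdot\|_2$, and $\|\cdot\|_F$.
\end{enumerate}
Above, step doubling takes the place of the first two items. No structural property has to be propagated along the iterates $W_k$, since the optimizer only needs to be a fixed point of $T_0$. The single line~\eqref{eq:size} replaces the third and fourth item, and with them all spectral theory. The fifth item disappears because we treat one column at a time. This is also what saves the factor $\sqrt{r}$, a gain that the original argument would share if it were applied columnwise. The two proofs have in common the inequality $w_{\kdiv}\leq 1/\mu$ and the concluding rearrangement for $\kinv$.

\section{Implications of the proof}
\label{sec:implications}

The following two observations are not needed for Theorem~\ref{thm:main}. Both can be read off from~\eqref{eq:doubling}.

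\subsection{Tightness of the error bound}

In practice, $p$ is close to $1$ (e.g., $p=0.997$ in~\cite{Adamek2024}). In this regime, the short proof gives nothing away in the worst case.

\begin{lem}
\label{lem:tight}
Let $p\in[1/3,1)$, let $l\geq 2$ be even, and let $r,\kdiv\geq 1$. Then, there exist $M\in\R^{l\times 2}$ and $V\in\R^{l\times r}$ with entries bounded by $\beta=1$, as well as $q>0$ and $\tau\in(0,2)$, such that Assumptions~\ref{assum:rank}--\ref{assum:q} hold and~\eqref{eq:errorBound} is an equality for every $k\geq 0$.
\end{lem}

\begin{proof}
Set $a:=\sqrt{(1-p)/(2p)}\in(0,1]$. Let $M$ have the orthogonal columns $(a,\dots,a)^\top$ and $(1,-1,\dots,1,-1)^\top$, and let all entries of $V$ equal $1$. Then, $\mu=l(1+p)/(2p)$. We choose $q:=\mu$ and $\tau:=4p/(1+p)$, which gives $w_k=1/\mu$ for all $k$. It follows that $\alpha=2p/l$ and $E_0=\mathrm{diag}(p,1-2p)$, where $|1-2p|\leq p$. Thus, the assumptions hold. Every column of $Z^\ast$ equals $(1/a,0)^\top$. By~\eqref{eq:doubling}, the left-hand side of~\eqref{eq:errorBound} is therefore $p^{2^k}/a$, and so is the right-hand side.
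\end{proof}

The lemma concerns the general data admitted in Section~\ref{subsec:leastSquares}. It does not rule out better bounds for the structured matrices of a particular identification task.

\subsection{Validation based on the returned parameters}

In~\cite{Adamek2024}, the client obtains one certificate for Assumption~\ref{assum:p} and another one for Assumption~\ref{assum:q}. In our proof, the latter assumption only serves to bound $\|z\|_2$. After decryption, the client can use the corresponding column $\hat{z}$ of $\hat{Z}$ for this purpose. Indeed, let $\theta:=p^{2^{\kinv}}$. Under Assumptions~\ref{assum:rank} and~\ref{assum:p} alone, \eqref{eq:doubling} yields $\|z-\hat{z}\|_2\leq\theta\,(\|\hat{z}\|_2+\|z-\hat{z}\|_2)$, i.e.,
\begin{equation*}
\|z-\hat{z}\|_2\leq\frac{\theta}{1-\theta}\,\|\hat{z}\|_2.
\end{equation*}
This is the standard a posteriori estimate for contractions, applied to $T_{\kinv}$. In exact arithmetic, it gives the client a computable error bound without the second certificate.

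\section{Conclusions and Outlook}

We derived the iteration bound of~\cite{Adamek2024}, under its original assumptions, from a doubling identity and one estimate of the optimizer. The derivation involves no spectral theory and leads to an error bound that does not depend on the number of right-hand sides.

The influence of quantization and encryption errors, which was left open in~\cite{Adamek2024}, is not addressed here either. Since such errors perturb the relation $T_{k+1}=T_k\circ T_k$, an analysis of inexact step doubling would be a natural next step.

\end{document}
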